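\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Distant Lags as Instruments in Panel Quantile Regression
with a Persistent Endogenous Regressor}
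\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lagged instruments in panel quantile models are usually justified by assuming
that the disturbance becomes unpredictable after finitely many periods. This
paper recovers the slope when no lag is valid. The structural model is linear
at every quantile and has individual effects, Lipschitz densities, and one
bounded endogenous regressor that follows a first-order recursion with a
positive random coefficient. The panel quantile autoregression is the leading
case. The shocks are unknown functions of independent innovations, with impulse
responses of order $a^j$ at horizon $j$. When the innovations are recoverable
from the observed history, the slope is globally identified if and only if
forecasts of the regressor revert to their mean at a geometric rate slower than
$a$ for some individual. When every individual's regressor has persistence at
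least $\rho>a$, its autocovariances are positive and of the corresponding order,
and $n(\log T)^2/T\to0$, the minimax rate is $(nT)^{-\kappa/2}$ with
$\kappa=1-\log\rho/\log a$. A profiled estimator that uses a single lag of order
$\log(nT)$ attains this rate. A data-driven lag attains it up to a logarithmic
factor without knowledge of $a$ or $\rho$.
\end{abstract}

\newpage
\section{Introduction}

Quantile regression (QR), introduced by \citet{KB78}, lets the effect of a
regressor vary across the outcome distribution. \citet{K04} added individual
effects, \citet{KX06} developed quantile autoregression, and \citet{CH05} gave
a structural instrumental variables (IVQR) model. Together these tools address
an old question of panel econometrics \citep{H81} one quantile at a time: does
an outcome persist because of individual heterogeneity, because shocks persist,
or because the past outcome has a causal effect?

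In a long panel, individual effects take care of the first explanation. The
other two are separated by using lags as instruments, as in \citet{AH81} and
\citet{AB91} for means and \citet{G11} for quantiles. \citet{GHL26} develop a
profiled generalized method of moments (GMM) estimator for panel IVQR whose
limit theory permits serially dependent disturbances. In their dynamic
specification, the instruments are justified by
\begin{equation}\label{eq:seq}
P(\text{disturbance at }t\le0\mid\text{information at }t-j)=\tau
\end{equation}
with $j=2$. They list the choice among available lags as an open issue. In
their inflation application, adding one lag to the instrument set moves the
lower-quartile estimate from $0.426$ to $0.829$.

Restriction \eqref{eq:seq} is much stronger than weak dependence. It allows a
short moving average, but a first-order autoregressive disturbance typically
violates it for every $j$. This is the standard objection to identification by
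lags \citep{BMP17}. Taking a deeper lag makes the violation smaller, but it
also makes the instrument weaker. Moreover, quantile moments are nonlinear in
the slope, so a strong linear first stage does not by itself exclude false
roots. The global identification results surveyed by \citet{CH13} presume a
valid instrument. Recent work on bias and inference in long quantile panels
\citep{GGV20,CW26,AHW26} and on identification in short ones \citep{KT26}
addresses other difficulties. To our knowledge, the literature has neither an
identification result nor an optimal rate for panel IVQR when every lag is
invalid and the serial dependence is nonparametric.

This paper makes three contributions. All concern a model that is linear at
every quantile, with Lipschitz densities and one bounded endogenous regressor
that follows a first-order recursion with a positive random coefficient. The
shocks are unknown, geometrically fading functions of independent innovations.
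The identifying restriction is that their average impulse responses are of
order $a^j$.

First, we characterize identification. Let $\rho_i$ be the rate at which the
recursion of individual $i$ propagates a displacement of the regressor. If
$\rho_i>a$, the long-horizon forecast of the quantile score at a candidate
slope $b$ equals a multiple of the long-horizon forecast of the regressor, up
to an error of smaller order than $\rho_i^j$. The multiple is comparable to
$b-\beta_0$ over the whole parameter space (Proposition \ref{prop:exp}). When
the innovations are recoverable from the observed history, this gives a
necessary and sufficient condition: the slope is identified exactly when some
individual's regressor remains predictable at a geometric rate above $a$
(Theorem \ref{thm:id}). Given $a$, this is a property of the observable
distribution. We assume neither completeness nor uniqueness of the root of a
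moment equation.

Second, we find the minimax rate of estimation. Suppose that
$\rho_i\ge\rho>a$, that the autocovariances of the regressor are positive and
of order $\rho_i^j$, and that $n(\log T)^2/T\to0$. A profiled estimator with
the single lag $J=\lceil\log(nT)/\{2\log(1/a)\}\rceil$ then converges at the
rate
\[
(nT)^{-\kappa/2},\qquad \kappa=1-\frac{\log\rho}{\log a}\in(0,1).
\]
No estimator has a better worst-case rate, however many lags or moments it
uses (Theorems \ref{thm:upper} and \ref{thm:lower}). These results do not
require recoverable innovations.

Third, we give a rule for choosing the lag. Under the same conditions, it loses
at most a factor $\log^2(nT)$ and uses neither $a$ nor $\rho$
(Theorem \ref{thm:adapt}).

The idea that persistence can substitute for exogeneity comes from linear
models. Ratios of distant autocovariances recover a dominant autoregressive
root unless a moving-average root cancels it; the absence of common factors is
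the classical identification condition for such models \citep{Hannan69}.
\citet{R94} estimates a linear regression whose regressor has longer memory
than its error, and \citet{HML02} use a growing lag as an instrument in a
cointegration model. With quantile-dependent slopes there is no single root. A
displacement is multiplied by a product of random coefficients that is
dependent on both the instrument and the current disturbance. We separate the
two ends of this product by a Perron--Frobenius argument of the kind due to
\citet{Ruelle68} and used in economics by \citet{HS09}. The coupling in its
proof follows \citet{BFG99}. Our dependence measure is a variant of that of
\citet{Wu05}, and the lag rule applies the principle of \citet{L90}.

Section \ref{sec:model} sets out the model and Section \ref{sec:est} defines
the estimator. Section \ref{sec:asy} contains the assumptions and main results,
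Section \ref{sec:lag} treats lag selection, and Section \ref{sec:con}
concludes. The Supplementary Appendix contains all proofs.

We use the following notation. The panel has $n$ individuals and $T$ periods,
and $N=nT$. Limits are taken as $T\to\infty$; $n$ may grow or stay fixed. We
write $1\{\cdot\}$ for an indicator, $\|\cdot\|_p$ for the $L^p$ norm, and
$\osc V=\sup V-\inf V$. The quantile index $\tau\in(0,1)$ is fixed.

\section{Model and identification}\label{sec:model}

We observe scalar variables $(y_{it},x_{it})$, for $i\le n$ and $1\le t\le T$,
from the stationary system
\begin{align}
y_{it}&=q_i(x_{it},\eps_{it})=\alpha_i(\eps_{it})+\beta_i(\eps_{it})x_{it},
\label{eq:y}\\
x_{i,t+1}&=A_{it}+B_{it}x_{it}.\label{eq:x}
\end{align}
The function $q_i(x,\cdot)$ is strictly increasing, and the disturbance is
normalized by $P(\eps_{it}\le0)=\tau$. The $\tau$-th structural quantile is
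therefore $\alpha_i(0)+\beta_i(0)x$. The parameter of interest is the common
slope $\beta_0=\beta_i(0)$, an interior point of a given compact interval
$\cB$. Everything else may differ across individuals, including the slopes at
other quantiles.

The shocks $(\eps_{it},A_{it},B_{it})$ are unknown functions of the history
$\xi_{it}=(e_{it},e_{i,t-1},\ldots)$ of iid innovation vectors. Let
$\cF_{it}=\sigma(\xi_{it})$. The regressor $x_{it}$ is
$\cF_{i,t-1}$-measurable, and it is endogenous because $\eps_{it}$ depends on
the innovations that determine it. The observed history
\[
\cH_{it}=\sigma(x_{it},\,y_{i,t-1},\,x_{i,t-1},\,y_{i,t-2},\ldots)
\]
is contained in $\cF_{i,t-1}$. We call the innovations \emph{recoverable} if
the two $\sigma$-fields agree up to null sets.

The leading example is the \emph{autoregressive case}
\begin{equation}\label{eq:qar}
y_{it}=\alpha_i(\eps_{it})+\beta_i(\eps_{it})y_{i,t-1},
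\end{equation}
in which $x_{it}=y_{i,t-1}$, $A_{it}=\alpha_i(\eps_{it})$, and
$B_{it}=\beta_i(\eps_{it})$. Suppose, for instance, that
$\eps_{it}=a\eps_{i,t-1}+e_{it}$, where $e_{it}$ has a density supported on an
interval. Then the innovations are recoverable and \eqref{eq:seq} fails at
every lag. The general system also covers a static equation whose regressor is
persistent and responds to past disturbances.

Two rates describe the dynamics. The \emph{persistence} of individual $i$ is
\[
\rho_i=\lim_{j\to\infty}\bigl(\E[B_{i1}\cdots B_{ij}]\bigr)^{1/j},
\]
which exists under the assumptions below. The \emph{predictability} of a
bounded stationary sequence $w_{it}$ is
\[
\pi_i(w)=\limsup_{j\to\infty}
\Bigl(\E\bigl|\E[w_{it}\mid\cH_{i,t-j}]-\E w_{it}\bigr|\Bigr)^{1/j}.
\]
The first rate is structural. The second is determined by the distribution of
the data whenever $w_{it}$ is a function of the data.

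Following \citet{GHL26}, we profile out the individual effects through the
individual quantile restrictions. For $b\in\cB$, let $c_i(b)$ be the
$\tau$-quantile of $y_{it}-bx_{it}$, and define
\begin{equation}\label{eq:mom}
\psi_{it}(b)=1\{y_{it}-bx_{it}\le c_i(b)\}-\tau,\qquad
m_j(b)=\frac1n\sum_{i=1}^n\E[x_{i,t-j}\psi_{it}(b)].
\end{equation}
This is their profiled population moment with the instrument $x_{i,t-j}$. In
our model $m_j(\beta_0)$ need not vanish for any $j$, whereas $m_j(b)\to0$ for
every $b$. Identification comes from the speed of this convergence. At the true
slope the score depends only on $\eps_{it}$ and is forgotten as quickly as the
shocks. At any other slope it also depends on $x_{it}$.

\section{Estimation}\label{sec:est}

We estimate the individual effects on the first quarter of the sample and the
moments on the second half. Let
\[
L=\bigl\lfloor\min\{(T/n)^{1/2},(\log T)^2\}\bigr\rfloor,\qquad
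M=\lfloor T/(4L)\rfloor .
\]
Let $\widehat c_i(b)$ be the $\lceil\tau M\rceil$-th smallest value of
$y_{it}-bx_{it}$ over the dates $t=L,2L,\ldots,ML$. Spacing these dates makes
the bias of $\widehat c_i(b)$ easy to control. Let $\bar x_i$ be the average of
$x_{it}$ over $t\le T/4$. For a lag $j\le T/8$, the sample moment is
\[
\widehat m_j(b)=\frac1{n\lceil T/2\rceil}\sum_{i=1}^n\ \sum_{T/2<t\le T}
(x_{i,t-j}-\bar x_i)
\bigl[1\{y_{it}-bx_{it}\le\widehat c_i(b)\}-\tau\bigr].
\]

For $h>0$, let $\cB(h)=\cB\cap\{\min\cB+kh:k=0,1,\ldots\}$. Given
$0<a<\rho<1$, put
\begin{equation}\label{eq:tuning}
\kappa=1-\frac{\log\rho}{\log a},\qquad r_N=N^{-\kappa/2},\qquad
J=\Bigl\lceil\frac{\log N}{2\log(1/a)}\Bigr\rceil .
\end{equation}
The distant-lag estimator is
\[
\widehat\beta\in\argmin_{b\in\cB(r_N)}|\widehat m_J(b)|.
\]
The choice of $J$ makes the invalidity of the instrument, which is of order
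$a^J$, comparable to the sampling error $N^{-1/2}$. Dividing either by the
strength $\rho^J$ of the instrument gives the order $r_N$.

\section{Asymptotic properties}\label{sec:asy}

\subsection{Assumptions}

Let $F_i(\cdot\mid\xi)$ be the distribution function of $\eps_{it}$ given
$\xi_{i,t-1}=\xi$. Write $A_{it}=A_i(\xi_{it})$ and $B_{it}=B_i(\xi_{it})$, and
compare two histories by
\[
d_i(\xi,\xi')=\sup_v|F_i(v\mid\xi)-F_i(v\mid\xi')|
+|A_i(\xi)-A_i(\xi')|+|B_i(\xi)-B_i(\xi')|.
\]
We write $\xi^k$ and $\xi'^k$ for the histories obtained by appending the same
$k$ fresh random innovations to $\xi$ and to $\xi'$. Conditions on histories
need only hold on a set of histories of probability one. The constants $C\ge2$
and $a\in(0,1)$ are common to all individuals.

\begin{description}
\item[(A1)] The innovations are iid over $t$ and independent across $i$, and
$1/C\le B_{it}\le1-1/C$. The maps $x\mapsto A_{it}+B_{it}x$ send a
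nondegenerate compact interval $\cX_i\subset[-C,C]$ into itself, and $x_{it}$
is the stationary solution of \eqref{eq:x}.

\item[(A2)] The disturbance lies in a compact interval $\cE_i\subset[-C,C]$. On
$\cE_i$, the derivatives $\alpha_i'$ and $\beta_i'$ are bounded by $C$ and are
$C$-Lipschitz. Moreover, $\partial_vq_i(x,v)\ge1/C$ on $\cX_i\times\cE_i$. In
the autoregressive case, $q_i(\cX_i\times\cE_i)\subset\cX_i$.

\item[(A3)] Each $F_i(\cdot\mid\xi)$ has a density $f_i(\cdot\mid\xi)$ that is
bounded by $C$ and $C$-Lipschitz on $\R$. For each $b\in\cB$, the density of
$y_{it}-bx_{it}$ is at least $1/C$ at $c_i(b)$.

\item[(A4)] For all $k\ge0$, $d_i(\xi,\xi')\le C(1-1/C)^k$ whenever $\xi$ and
$\xi'$ share their $k$ most recent entries. In addition,
$\E d_i(\xi^k,\xi'^k)\le Ca^k$ for all $\xi$, $\xi'$, and $k$.

\item[(A5)] There is $\rho\in(a,1)$ such that, for every $i$, $\rho_i\ge\rho$
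and $\Cov(x_{it},x_{i,t-j})\ge\rho_i^j/C$ for all $j\ge C$.
\end{description}

Assumption (A1) makes the regressor bounded, as in \citet{GHL26}, and its
dynamics positive and stable. Assumption (A2) says that the structural quantile
lines do not cross on $\cX_i$. Linearity at all quantiles is stronger than the
single-quantile restriction of that paper, and we use it to exclude false
roots. Assumption (A3) is the usual QR density condition, imposed along the
whole profile. It makes $c_i(b)$ unique.

Assumption (A4) takes the place of instrument validity. Its first part is a
regularity condition, whose rate may be arbitrarily close to one. Its second
part carries the identifying content. Given (A3), both parts hold for a suitable
$C$ if changing the innovations older than $k$ periods moves
$(\eps_{it},A_{it},B_{it})$ by at most a constant times $a^k$. In
\eqref{eq:qar}, this covers ARMA disturbances with bounded innovations and
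moving-average coefficients of order $a^k$, whether invertible or not. It also
covers sums of such processes. No order or functional form is specified.

Assumption (A5) is used only for estimation. It excludes cancellation of the
persistent component, and its sign requirement prevents individuals from
offsetting one another in the pooled moment. Proposition \ref{prop:mon} gives a
primitive sufficient condition for the covariance bound.

\subsection{Profiled moments at distant lags and global identification}

The following expansion underlies all of our positive results.

\begin{proposition}[Long-horizon expansion]\label{prop:exp}
Suppose that Assumptions (A1)--(A4) hold. There are constants $K<\infty$ and
$\theta\in(0,1)$, depending only on $C$ and $\cB$, and numbers $\lambda_i(b)$
with $\lambda_i(\beta_0)=0$ and
\[
\frac1K\le\frac{\lambda_i(b)}{b-\beta_0}\le K
\qquad\text{for }b\in\cB\setminus\{\beta_0\},
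\]
such that, for every $i$, $b\in\cB$, and $j\ge0$, almost surely,
\begin{multline}\label{eq:exp}
\Bigl|\E[\psi_{it}(b)\mid\cF_{i,t-j-1}]
-\lambda_i(b)\bigl\{\E[x_{it}\mid\cF_{i,t-j-1}]-\E x_{it}\bigr\}\Bigr|\\
\le Ka^j+K|b-\beta_0|\,(j+1)\max(a,\theta\rho_i)^j.
\end{multline}
\end{proposition}

Say that a structure has \emph{shock memory at most $a$} if, for every
$a'\in(a,1)$, it satisfies (A1)--(A4) with $a'$ in place of $a$ and some
constant $C$. Say that $\beta_0$ is \emph{identified} if every structure with
shock memory at most $a$ that generates the same law of the observed process
has the same slope. Competing structures may use different innovations, and
they need not satisfy any persistence condition.

\begin{theorem}[Identification]\label{thm:id}
Fix $n$ and suppose that the true structure has shock memory at most $a$.
\begin{enumerate}
\item[(i)] If $\pi_i(x)=\rho_i>a$ for some $i$, then
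\[
\pi_i\bigl(\psi(\beta_0)\bigr)\le a,\qquad
\pi_i\bigl(\psi(b)\bigr)=\rho_i\quad\text{for all }b\in\cB\setminus\{\beta_0\},
\]
and $\beta_0$ is identified.
\item[(ii)] Suppose that the innovations of every individual are recoverable.
Then $\beta_0$ is identified if and only if $\max_{i\le n}\pi_i(x)>a$. If this
inequality fails, every $b$ in a neighborhood of $\beta_0$ is the slope of an
observationally equivalent structure with shock memory at most $a$. That
structure can be chosen autoregressive if the true one is.
\end{enumerate}
\end{theorem}

When the innovations are not recoverable, nonnegative impulse responses suffice
to exclude cancellation.

\begin{proposition}[Monotone shocks]\label{prop:mon}
Suppose that Assumptions (A1)--(A4) hold, that $e_{it}$ has independent
coordinates, and that $A_i(\xi)+B_i(\xi)x$ is nondecreasing in every coordinate
of $\xi$ for each $x\in\cX_i$. Then, with $K$ depending only on $C$,
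\[
\Cov(x_{it},x_{i,t-j})\ge K^{-1}\rho_i^j\Var(x_{it})\qquad\text{for all }j\ge0.
\]
If also $\rho_i>a$ and $\Var(x_{it})>0$, then $\pi_i(x)=\rho_i$.
\end{proposition}

\begin{remark}
In \eqref{eq:qar}, the monotonicity condition holds when $\eps_{it}$ is a linear
process with nonnegative coefficients. Jensen's inequality gives
$\rho_i\ge\exp\E[\log\beta_i(\eps_{it})]$. It is then enough that the geometric
mean of the slopes across quantiles exceeds $a$. The slope at the quantile of
interest may be far below $a$, because the persistence at other quantiles
supplies the instrument.
\end{remark}

\subsection{Rate of convergence and optimality}

Let $\cP=\cP(a,\rho,C)$ be the set of structures for $n$ individuals that
satisfy Assumptions (A1)--(A5). Recall $r_N$ from \eqref{eq:tuning}.

\begin{theorem}[Rate of convergence]\label{thm:upper}
Let $0<a<\rho<1$ and suppose that $n(\log T)^2/T\to0$. Then
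\[
\lim_{k\to\infty}\ \limsup_{T\to\infty}\ \sup_{P\in\cP}
P\bigl(|\widehat\beta-\beta_0|\ge k\,r_N\bigr)=0 .
\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $0<a<\rho<1$ and $[0,1]\subset\cB$. For every sufficiently large $C$, there
is $c>0$ such that, along any sequence with $N\to\infty$,
\[
\liminf\ \inf_{\check\beta}\ \sup_{P\in\cP}
P\bigl(|\check\beta-\beta_0|\ge c\,r_N\bigr)\ge\frac13,
\]
where the infimum is over all estimators. The bound still holds if $\cP$ is
restricted to autoregressive structures with identically distributed
individuals.
\end{theorem}

\begin{remark}
The lower bound involves no heterogeneity. The loss relative to $N^{-1/2}$ is
therefore due to the absence of a valid instrument, and the individual effects
do not slow the rate further under the stated growth condition. The exponent
$\kappa$ tends to one as $a\downarrow0$ and to zero as $a\uparrow\rho$. For
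$a=0.3$ and $\rho=0.8$, the rate is about $N^{-0.41}$.
\end{remark}

\section{Practical choice of the lag}\label{sec:lag}

The estimator $\widehat\beta$ uses $a$ and $\rho$, which are rarely known. We
now select the shortest lag from which onward all lags are compatible with a
common slope. For integers $j$ between $(\log T)^{1/2}$ and
$\bar J=\lfloor(\log N)^2\rfloor$, let
\[
\widehat S_j=\bigl\{b\in\cB(N^{-1/2}):
|\widehat m_j(b)|\le N^{-1/2}(\log N)^2\bigr\}.
\]
Let $\widehat J$ be the smallest such $j$ for which
$\widehat S_j\cap\widehat S_{j+1}\cap\cdots\cap\widehat S_{\bar J}$ is nonempty,
and let $\widetilde\beta$ be the smallest point of this intersection. If there
is no such $j$, set $\widetilde\beta=\min\cB$.

\begin{theorem}[Data-driven lag]\label{thm:adapt}
Suppose that $n(\log T)^2/T\to0$. For every $0<a<\rho<1$ and every $C$, there
is $K<\infty$ such that
\[
\sup_{P\in\cP(a,\rho,C)}
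P\bigl(|\widetilde\beta-\beta_0|>K(\log N)^2r_N\bigr)\to0 .
\]
\end{theorem}

\begin{remark}
The threshold in $\widehat S_j$ is chosen to be free of unknown constants. It
has not been calibrated for finite samples, and we do not claim that the factor
$(\log N)^2$ is necessary.
\end{remark}

\section{Concluding remarks}\label{sec:con}

In the model studied here, lags can identify a structural quantile slope
although none of them is a valid instrument. The exclusion restriction is
replaced by a comparison of two decay rates. With recoverable innovations, this
comparison is necessary and sufficient for identification. Under
Assumptions (A1)--(A5) and $n(\log T)^2/T\to0$, the same two rates determine the
best attainable precision.

The analysis has limits. It treats one regressor, so it does not cover the
three-regressor inflation equation of \citet{GHL26}. Several regressors would
require separating several persistent components. We have also not treated
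slopes that change sign in \eqref{eq:qar}, unbounded regressors, panels with
$n$ large relative to $T$, or limiting distributions.

\newpage
\begin{center}{\Large\bfseries Supplementary Appendix}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Notation and auxiliary results}

We omit $i$ when treating one individual. In this subsection and the next
three, $\rho$ stands for $\rho_i$. The constants $K<\infty$ and
$\theta\in(0,1)$ may change from line to line. Through the proof of
Proposition \ref{prop:exp} they depend only on $C$ and $\cB$. Later they may
also depend on $\tau$ and on the rates named in the statement being proved, but
never on the lag, the sample size, or $b$.

Histories range over a set $\Xi$ of probability one on which the assumptions
hold. By stationarity and Fubini's theorem, we may shrink $\Xi$ so that it is
closed under deleting the latest innovation and under appending almost any new
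one. Write $x_t=X(\xi_{t-1})$ and $s_t=(x_t,\xi_{t-1})$.

For an arbitrary starting point $(x,\xi)\in\cX\times\Xi$, set $x^0=x$ and
$x^k=A(\xi^k)+B(\xi^k)x^{k-1}$. For bounded $V$ define
\[
\cT^jV(x,\xi)=\E V(x^j,\xi^j),\qquad
\cL^jV(x,\xi)=\E\bigl[B(\xi^1)\cdots B(\xi^j)\,V(x^j,\xi^j)\bigr],
\]
and let $h_j=\cL^j1$, which does not depend on $x$. Then
$\E[V(s_t)\mid\cF_{t-j-1}]=\cT^jV(s_{t-j})$. If $V$ has a bounded continuous
derivative in $x$, then $\partial_x\cT^jV=\cL^j\partial_xV$.

Put $\theta_0=(1-1/C)^{1/2}$. Let $\|V\|_*$ be the smallest number that bounds
$|V|$ and satisfies
\[
|V(x,\xi)-V(x',\xi')|\le\|V\|_*\bigl(|x-x'|+\theta_0^k\bigr)
\]
whenever $\xi$ and $\xi'$ share their $k$ latest entries. If two such starting
points receive the same $j$ innovations, then (A1) and (A4) give
$|x^j-x'^j|\le\theta_0^{2j}|x-x'|+Kj\theta_0^{2(j+k)}$. Hence
\begin{equation}\label{eq:contract}
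\begin{gathered}
|V(x^j,\xi^j)-V(x'^j,\xi'^j)|\le K\|V\|_*\theta_0^j,\\
\osc\cT^jV\le K\|V\|_*\theta_0^j,\qquad \|\cT^jV\|_*\le K\|V\|_* .
\end{gathered}
\end{equation}

For $c\in\R$ and $b\in\cB$, the equation $q(x,r)=c+bx$ has a solution
$r=r(x)\in\cE$ for $x$ in a possibly empty set $I\subset\cX$. This set is an
interval, because it is defined by two linear inequalities. Outside $I$, let
$r(x)$ be the upper or lower endpoint of $\cE$, according as $c+bx$ lies above
or below $q(x,\cE)$. Then $r$ is continuous, is locally constant off $I$, and
satisfies
\begin{equation}\label{eq:rprime}
r'(x)=\frac{b-\beta(r(x))}{\partial_vq(x,r(x))}\qquad\text{on }I .
\end{equation}
Define $\Phi_{c,b}(x,\xi)=F(r(x)\mid\xi)$. It satisfies
\[
\Phi_{c,b}(s_t)=P(y_t-bx_t\le c\mid\cF_{t-1}),\qquad \|\Phi_{c,b}\|_*\le K .
\]
By (A3), $f(\cdot\mid\xi)$ vanishes at the endpoints of $\cE$. Together with
(A2), this shows that the conditional density of $y_t-bx_t$ given $\cF_{t-1}$
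is bounded by $K$ and $K$-Lipschitz on $\R$.

The first lemma is a Ruelle--Perron--Frobenius estimate. We prove it because we
need constants that are uniform over individuals.

\begin{lemma}\label{lem:pf}
Suppose that (A1) and (A4) hold.
\begin{enumerate}
\item[(i)] The limit $\rho$ exists, and $K^{-1}\rho^j\le h_j\le K\rho^j$.
\item[(ii)] If $\|V\|_*<\infty$, there is a number $\lambda(V)$ with
$|\lambda(V)|\le\|V\|_*$ and
$|\cL^jV-\lambda(V)h_j|\le K\|V\|_*(\theta\rho)^j$.
\item[(iii)] If also $V\ge0$ and $\E V(s_t)\ge\eta\|V\|_*$ with $\eta>0$, then
$\lambda(V)\ge\eta'\|V\|_*$, where $\eta'>0$ depends only on $\eta$ and $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\xi$ and $\xi'$ share $k\ge0$ entries, then
$\sum_{l\ge1}|\log B(\xi^l)-\log B(\xi'^l)|\le K\theta_0^k$. Therefore
\begin{equation}\label{eq:distort}
|\log h_j(\xi)-\log h_j(\xi')|\le K\theta_0^k\qquad\text{for all }j .
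\end{equation}
The sequence $\sup h_j$ is submultiplicative and $\inf h_j$ is
supermultiplicative. Their ratio is bounded, by \eqref{eq:distort} with $k=0$.
By Fekete's lemma their $j$-th roots have a common limit $\rho$, and
$\inf h_j\le\rho^j\le\sup h_j$. This proves (i).

(ii) Let $R_j=\cL^jV/h_j$. This is the mean of $V(x^j,\xi^j)$ when the law of
the $j$ new innovations is reweighted by $B(\xi^1)\cdots B(\xi^j)/h_j(\xi)$.
Under the reweighted law, given the history $\zeta$ reached after $l-1$ steps,
the $l$-th innovation has density
\[
e\mapsto\frac{B(e,\zeta)\,h_{j-l}(e,\zeta)}{h_{j-l+1}(\zeta)}
\]
with respect to its original law. For two histories that share $k$ entries, the
ratio of these densities is at least $\exp(-K\theta_0^k)$, by
\eqref{eq:distort}.

Couple the reweighted paths from two starting points maximally at each step.
Call a step a failure if the two innovations differ. Count step $0$ as a
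failure and all steps after $j$ as successes. After $k$ consecutive successes,
the next step succeeds with conditional probability at least
$\exp(-K\theta_0^k)$. Thus, given the past at any failure, the waiting time $W$
until the next failure satisfies
\[
P(W=\infty)\ge p_0:=\exp\{-K/(1-\theta_0)\},\qquad P(W=k+1)\le K\theta_0^k .
\]
For $u>1$ close enough to one, depending only on $C$,
\[
\E[u^W1\{W<\infty\}]\le1-p_0+K\sum_{k\ge0}(u^{k+1}-1)\theta_0^k\le1-p_0/2 .
\]
The expected sum of $u^l$ over all failure times $l$ is therefore at most
$2/p_0$. A failure after step $j/2$ has probability at most
$(2/p_0)u^{-j/2}$. If there is none, the last $\lfloor j/2\rfloor$ innovations
agree and \eqref{eq:contract} applies. Hence $\osc R_j\le K\|V\|_*\theta^j$.

Next,
\[
R_{j+1}(x,\xi)=\frac{\E[B(\xi^1)h_j(\xi^1)R_j(x^1,\xi^1)]}{h_{j+1}(\xi)}
\]
is a weighted average of values of $R_j$. The intervals
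$[\inf R_j,\sup R_j]$ are thus nested, and they shrink to a point
$\lambda(V)$. Multiplying $|R_j-\lambda(V)|\le\osc R_j$ by $h_j$ proves (ii).

(iii) Since $V\ge0$, $B\ge1/C$, and $h_k\le1$, \eqref{eq:contract} gives
\[
\lambda(V)\ge\inf R_k\ge C^{-k}\inf\cT^kV
\ge C^{-k}\bigl(\eta-K\theta_0^k\bigr)\|V\|_* .
\]
Choose $k$ with $K\theta_0^k\le\eta/2$.
\end{proof}

The second lemma bounds the effect of the initial history when the initial
value of the regressor is held fixed.

\begin{lemma}\label{lem:tel}
Suppose that (A1) holds. Let $\Phi$ be bounded, and let $\ell_k$ bound the
Lipschitz constant of $\cT^k\Phi(\cdot,\xi)$ for all $\xi$. Then
\[
|\cT^j\Phi(x,\xi)-\cT^j\Phi(x,\xi')|
\le\E\sup_{z\in\cX}|\Phi(z,\xi^j)-\Phi(z,\xi'^j)|
+C\sum_{k=1}^j\ell_{j-k}\,\E d(\xi^k,\xi'^k).
\]
\end{lemma}

\begin{proof}
Let $x^k$ be the path started from $(x,\xi)$, and put
$H_k=\E\cT^{j-k}\Phi(x^k,\xi'^k)$. Then $H_0=\cT^j\Phi(x,\xi')$, and $H_j$
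differs from $\cT^j\Phi(x,\xi)$ by at most the first term on the right. By the
definition of $\cT$,
\[
H_{k-1}=\E\cT^{j-k}\Phi\bigl(A(\xi'^k)+B(\xi'^k)x^{k-1},\,\xi'^k\bigr).
\]
The first argument is within $Cd(\xi^k,\xi'^k)$ of $x^k$. Hence
$|H_k-H_{k-1}|\le C\ell_{j-k}\E d(\xi^k,\xi'^k)$. Sum over $k$.
\end{proof}

In particular, let $u_j(x,\xi)=\E x^j$, where $x^j$ is the $j$-th point of the
path. This function is affine in $x$ with slope $h_j(\xi)$, and
$u_j(s_{t-j})=\E[x_t\mid\cF_{t-j-1}]$. The two lemmas and (A4) give
\begin{equation}\label{eq:uj}
|u_j(x,\xi)-u_j(x,\xi')|\le K\sum_{k=1}^j\rho^{j-k}\E d(\xi^k,\xi'^k),
\qquad
\osc u_j\le K\sum_{k=0}^ja^k\rho^{j-k}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:exp}}

\begin{proof}
Fix $b$. Write $\Delta=b-\beta_0$ and $\Phi=\Phi_{c(b),b}$, with the associated
function $r$ and interval $I$. Note that $c(\beta_0)=\alpha(0)$.

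\textbf{The candidate line meets the true line.}
Suppose that $c(b)+bx>q(x,0)$ on $\cX$. By compactness the gap is at least some
$\eta>0$. Then (A3) gives
\[
\tau=P\{y_t\le c(b)+bx_t\}\ge P\{y_t-\beta_0x_t\le c(\beta_0)+\eta\}>\tau,
\]
a contradiction. The reverse inequality is excluded in the same way. Hence
$r(x^*)=0$ for some $x^*\in I$.

\textbf{The slope gap keeps its sign and size.}
Let $w(x)=b-\beta(r(x))$ on $I$. By \eqref{eq:rprime}, $w$ solves the linear
equation
\[
w'(x)=-\frac{\beta'(r(x))}{\partial_vq(x,r(x))}\,w(x),\qquad w(x^*)=\Delta .
\]
The coefficient and the length of $I$ are bounded by $K$. Thus $w(x)$ equals
$\Delta$ times a factor in $[1/K,K]$. It follows that $r'$ is bounded by
$K|\Delta|$ and is $K|\Delta|$-Lipschitz on $I$.

\textbf{The multiplier.}
Let $V=\partial_x\Phi$, which equals $f(r(x)\mid\xi)r'(x)$ on $I$ and zero
elsewhere. Because $f(\cdot\mid\xi)$ is Lipschitz and vanishes at the endpoints
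of $\cE$, $V$ is $K|\Delta|$-Lipschitz in $x$ on all of $\cX$. A bounded
function $g$ on $\R$ with a $K$-Lipschitz derivative satisfies
\begin{equation}\label{eq:landau}
\sup|g'|\le2(K\sup|g|)^{1/2},
\end{equation}
as follows from $|g'|\le2\sup|g|/h+Kh/2$ for all $h>0$. Applied to
$F(\cdot\mid\xi)-F(\cdot\mid\xi')$, this gives
$\sup_v|f(v\mid\xi)-f(v\mid\xi')|\le Kd(\xi,\xi')^{1/2}$. Therefore
$\|V\|_*\le K|\Delta|$.

If $\Delta=0$, then $V=0$ and we set $\lambda(b)=0$. Otherwise $V/\Delta\ge0$.
Moreover, $V(s_t)$ is $w(x_t)$ times the conditional density of $y_t-bx_t$ at
$c(b)$. By (A3), $\E V(s_t)/\Delta\ge1/K$. Lemma \ref{lem:pf}(ii)--(iii) now
shows that $\lambda(b):=\Delta\,\lambda(V/\Delta)$ satisfies
$1/K\le\lambda(b)/\Delta\le K$.

\textbf{The remainder.}
Let $\Phi^\circ(x,\xi)=\Phi(x,\xi)-\lambda(b)x$. Then
$\partial_x\cT^k\Phi^\circ=\cL^kV-\lambda(b)h_k$, so we may take
$\ell_k=K|\Delta|(\theta\rho)^k$ in Lemma \ref{lem:tel}. Also,
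$|\Phi^\circ(z,\xi)-\Phi^\circ(z,\xi')|\le d(\xi,\xi')$ for every $z$. That
lemma controls the variation of $\cT^j\Phi^\circ$ in $\xi$, and $2C\ell_j$
bounds its variation in $x$. By (A4),
\[
\osc\cT^j\Phi^\circ\le Ka^j+K|\Delta|\sum_{k=0}^ja^k(\theta\rho)^{j-k}.
\]
The left side of \eqref{eq:exp} is
$|\cT^j\Phi^\circ(s_{t-j})-\E\cT^j\Phi^\circ(s_{t-j})|$, which is at most this
oscillation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

\begin{proof}
Constants in this proof may depend on the structure and on $a'$.

(i) Choose $a'\in(a,\rho)$ and apply Proposition \ref{prop:exp} with $a'$.
Since $\cH_{t-j}\subset\cF_{t-j-1}$, the bound \eqref{eq:exp} also holds with
conditioning on $\cH_{t-j}$. At $b=\beta_0$ it gives
$\pi(\psi(\beta_0))\le a'$, and hence $\pi(\psi(\beta_0))\le a$. This step does
not use $\rho>a$. At $b\ne\beta_0$, the remainder has a geometric rate strictly
below $\rho$ and $\lambda(b)\ne0$. Thus $\pi(\psi(b))=\pi(x)=\rho$.

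The function $b\mapsto\pi(\psi(b))$ depends only on the observable law. At the
slope of any equivalent structure with shock memory at most $a$, it is at most
$a$, by the first step applied to that structure. That slope must be $\beta_0$.

(ii) \textbf{A dichotomy.}
We claim that each individual satisfies either $\pi(x)=\rho>a$ or
\begin{equation}\label{eq:xfast}
\E|X(\xi^k)-X(\xi'^k)|\le K(a')^k
\quad\text{for all }k\text{ and all }a'\in(a,1),
\end{equation}
where $\xi$ and $\xi'$ range over a set of probability one. Note that
\eqref{eq:xfast} implies $\pi(x)\le a$. By \eqref{eq:uj},
$\pi(x)\le\max(a,\rho)$. It therefore suffices to prove \eqref{eq:xfast} in two
cases.

Suppose first that $\rho\le a$. Iterating \eqref{eq:x} gives
\[
|X(\xi^k)-X(\xi'^k)|\le2C\prod_{s=1}^kB(\xi'^s)
+C\sum_{l=1}^kd(\xi^l,\xi'^l)\prod_{s=l+1}^kB(\xi'^s).
\]
Condition the $l$-th summand on the first $l$ new innovations and use
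Lemma \ref{lem:pf}(i). The expectation of the right side is at most
$K\sum_{l=0}^k(a')^l\rho^{k-l}\le K(a')^k$.

Suppose next that $\rho>a$ and $\pi(x)<\rho$. Let
\[
\Psi_j(\xi)=\rho^{-j}\{u_j(X(\xi),\xi)-\E x_t\}.
\]
The innovations are recoverable, so $\pi(x)<\rho$ implies
$\sum_j\E|\Psi_j|<\infty$. Thus $\Psi_j\to0$ almost surely, and we shrink $\Xi$
so that this holds on $\Xi$. For $\xi,\xi'\in\Xi$, \eqref{eq:uj} gives
\[
h_j(\xi)|X(\xi)-X(\xi')|\le\rho^j|\Psi_j(\xi)-\Psi_j(\xi')|
+K\sum_{l=1}^j\rho^{j-l}\E d(\xi^l,\xi'^l).
\]
Divide by $\rho^j$, use Lemma \ref{lem:pf}(i), and let $j\to\infty$:
\[
|X(\xi)-X(\xi')|\le K\sum_{l\ge1}\rho^{-l}\E d(\xi^l,\xi'^l).
\]
Apply this to the pair $(\xi^k,\xi'^k)$ and take expectations. For
$a'\in(a,\rho)$ the result is at most
$K\sum_{l\ge1}\rho^{-l}(a')^{k+l}\le K(a')^k$. Larger $a'$ follow at once. This
proves the claim.

If $\pi_i(x)>a$ for some $i$, the claim and part (i) give identification.

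\textbf{Equivalent structures.}
Otherwise \eqref{eq:xfast} holds for every individual. Choose a smooth $\chi$,
supported in the interior of $\cE$, with $\chi(0)=1$. Define
\[
\widetilde q(x,v)=q(x,v)+\chi(v)\{c(b)+bx-q(x,0)\}.
\]
The two lines in braces meet in $\cX$, so their difference is $O(|b-\beta_0|)$
on $\cX$. For $b$ near $\beta_0$, therefore,
$\partial_v\widetilde q\ge1/(2C)$ and $\widetilde q(x,\cE)=q(x,\cE)$. Define
$\widetilde\eps_t$ by $y_t=\widetilde q(x_t,\widetilde\eps_t)$, and keep
$A_t$ and $B_t$. The observed process is unchanged. The function
$\widetilde q$ is affine in $x$ with $\widetilde q(x,0)=c(b)+bx$. Hence
$P(\widetilde\eps_t\le0)=\tau$, and the new slope is $b$.

The new conditional distribution function is
$F(\varphi(X(\xi),v)\mid\xi)$, where $\varphi$ solves
$q(x,\varphi(x,v))=\widetilde q(x,v)$. The map $\varphi$ is Lipschitz in $x$,
has a bounded Lipschitz derivative in $v$, and equals $v$ near the endpoints of
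$\cE$. Thus (A1)--(A3) hold with a larger constant. The new distance between
histories is at most $K\{d(\xi,\xi')+|X(\xi)-X(\xi')|\}$. By
\eqref{eq:contract} and \eqref{eq:xfast}, (A4) holds for every $a'>a$.

In the autoregressive case, replace $(A_t,B_t)$ by the intercept and slope of
$\widetilde q(\cdot,\widetilde\eps_t)$. The slope changes by $O(|b-\beta_0|)$,
and $\widetilde q(\cX\times\cE)\subset\cX$, so (A1) still holds. Since
$\widetilde\eps_t$ is a Lipschitz function of $(x_t,x_{t+1})$,
\eqref{eq:contract} and \eqref{eq:xfast} again give (A4). As $n$ is finite, one
neighborhood of $\beta_0$ serves all individuals.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mon}}

\begin{proof}
Since $B>0$, both $X(\xi)$ and $u_j(x,\xi)$ are nondecreasing in $\xi$. Let
$\underline h_j=\inf h_j$. Then $u_j(x,\xi)-\underline h_jx$ is nondecreasing in
both arguments, so $u_j(X(\xi),\xi)-\underline h_jX(\xi)$ is nondecreasing in
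$\xi$. By the inequality of \citet{Harris60}, bounded nondecreasing functions
of independent real random variables have nonnegative covariance. Hence
\[
\Cov(x_{t-j},x_t)=\Cov\bigl(x_{t-j},u_j(s_{t-j})\bigr)
\ge\underline h_j\Var(x_t),
\]
and Lemma \ref{lem:pf}(i) gives the first claim. The covariance is at most
$C\,\E|\E[x_t\mid\cH_{t-j}]-\E x_t|$. So $\pi(x)\ge\rho$ when $\Var(x_t)>0$. If
$\rho>a$, the reverse inequality follows from \eqref{eq:uj}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

From here on, $\rho$ is again the lower bound in (A5).

\begin{lemma}\label{lem:noise}
Suppose that (A1)--(A4) hold and $n(\log T)^2/T\to0$. For all large $T$,
uniformly over structures, $b\in\cB$, $(\log T)^{1/2}\le j\le T/8$, and
$p\ge2$,
\[
\|\widehat m_j(b)-m_j(b)\|_p\le KpN^{-1/2}.
\]
\end{lemma}

\begin{proof}
Call $Z$ \emph{$\sigma$-sub-Gaussian} if $\|Z\|_p\le K\sigma\sqrt p$ for all
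$p\ge2$. An average of $n$ independent centered variables of this kind is
$(\sigma/\sqrt n)$-sub-Gaussian. Fix an individual, and let $\widehat m$ and
$m$ be that individual's terms in $\widehat m_j(b)$ and $m_j(b)$. Put
\[
G(c)=P(y_t-bx_t\le c),\qquad
\Gamma(c)=\Cov\bigl(x_{t-j},1\{y_t-bx_t\le c\}\bigr),
\]
and let $Z=G(\widehat c(b))-\tau$ and $t_0=\lfloor T/4\rfloor$. Then
$m=\Gamma(c(b))$.

\textbf{The estimated effect.}
Fix $c$. By \eqref{eq:contract}, each indicator $1\{y_t-bx_t\le c\}$ at the
spaced dates has conditional mean within $\eta=K\theta_0^L$ of $G(c)$, given the
earlier ones. Their sum is therefore stochastically between binomial variables
with $M$ trials and success probabilities $G(c)\pm\eta$, truncated to $[0,1]$.
Let $U$ be the $\lceil\tau M\rceil$-th order statistic of $M$ independent
uniform variables. It follows that
\[
P(U\le g-\eta)\le P\{G(\widehat c(b))\le g\}\le P(U\le g+\eta),
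\qquad g\in(0,1).
\]
So $G(\widehat c(b))$ can be coupled with $U$ within distance $\eta$. Since
$L/\log T\to\infty$, we have $\eta\le1/M$ for large $T$. The identity
$\E U=\lceil\tau M\rceil/(M+1)$ and Hoeffding's inequality show that
$|\E Z|\le K/M$ and that $Z$ is $M^{-1/2}$-sub-Gaussian.

\textbf{The second half of the sample.}
Condition on $\cF_{t_0}$. This fixes $c=\widehat c(b)$ and $\bar x$. Let $g_t$
be the summand of $\widehat m$ at date $t$. Then
\[
\E[g_t\mid\cF_{t-j-1}]=H(s_{t-j}),\qquad
H(x,\xi)=(x-\bar x)\{\cT^j\Phi_{c,b}(x,\xi)-\tau\},
\]
and $\|H\|_*\le K$ by \eqref{eq:contract}. Consider the increment
$\E[g_t\mid\cF_s]-\E[g_t\mid\cF_{s-1}]$ for $t_0<s\le t$. If $s\ge t-j$, then
$x_{t-j}$ is $\cF_{s-1}$-measurable, and \eqref{eq:contract} applied to
$\Phi_{c,b}$ bounds the increment by $K\theta_0^{t-s}$. If $s<t-j$, then
\eqref{eq:contract} applied to $H$ bounds it by $K\theta_0^{t-j-s}$. For each
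$s$, these bounds sum over $t$ to at most $K$. By the Azuma--Hoeffding
inequality, $S=\widehat m-\E[\widehat m\mid\cF_{t_0}]$ is centered and
$T^{-1/2}$-sub-Gaussian. The same argument, together with
$|\E[\bar x\mid\cF_0]-\E x_t|\le K/T$, shows that $\bar x-\E x_t$ is
$T^{-1/2}$-sub-Gaussian. Because $t-j-t_0\ge T/8$, \eqref{eq:contract} also
gives
\[
\E[\widehat m\mid\cF_{t_0}]
=\Gamma(\widehat c(b))+(\E x_t-\bar x)Z+O(\theta_0^{T/8}).
\]

\textbf{Linearization.}
The functions $G'$ and $\Gamma'$ are $K$-Lipschitz, and
$\sup|\Gamma|\le K\theta_0^j$ by \eqref{eq:contract}. By \eqref{eq:landau} and
(A3), the ratio $\gamma=\Gamma'(c(b))/G'(c(b))$ satisfies
$|\gamma|\le K\theta_0^{j/2}$. For every $c$,
\[
|\Gamma(c)-m-\gamma\{G(c)-\tau\}|\le K\min\{(c-c(b))^2,1\}
\le K\{G(c)-\tau\}^2 .
\]
The last step holds because $G$ is monotone and $G'\ge1/(2C)$ within distance
$1/K$ of $c(b)$. Consequently,
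\[
\widehat m-m=S+\gamma(Z-\E Z)+R,\qquad
|R|\le K\bigl\{Z^2+(\bar x-\E x_t)^2+1/M\bigr\},
\]
and $\|R\|_p\le Kp/M$. Averaging over independent individuals gives
\[
\|\widehat m_j(b)-m_j(b)\|_p
\le K\Bigl\{\sqrt{p/N}+\theta_0^{j/2}\sqrt{p/(nM)}+p/M\Bigr\}.
\]
For large $T$, we have $1/M\le8L/T\le8N^{-1/2}$. We also have
$\theta_0^jL\le1$, since $L\le(\log T)^2$ and $j\ge(\log T)^{1/2}$. This proves
the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Multiply the expression inside the absolute value in \eqref{eq:exp} by
$x_{i,t-j}$ and take expectations. This gives
\[
\bigl|\E[x_{i,t-j}\psi_{it}(b)]-\lambda_i(b)\Cov(x_{it},x_{i,t-j})\bigr|
\le Ka^j+K|b-\beta_0|\,\rho_i^j\,(j+1)\max(a/\rho,\theta)^j .
\]
By (A5) and \eqref{eq:uj}, the covariance lies between $\rho_i^j/C$ and
$K\rho_i^j$ for $j\ge C$. Let $D_j=n^{-1}\sum_i\rho_i^j\ge\rho^j$. All
$\lambda_i(b)$ have the sign of $b-\beta_0$. Hence, for all large $j$, uniformly
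over $\cP$ and $\cB$,
\begin{equation}\label{eq:sep}
K^{-1}D_j|b-\beta_0|-Ka^j\le|m_j(b)|\le KD_j|b-\beta_0|+Ka^j .
\end{equation}

By \eqref{eq:tuning}, $a^J\le N^{-1/2}$ and
$\sigma:=D_Jr_N\ge\rho N^{-1/2}$. For large $T$, $J$ lies in the range covered
by Lemma \ref{lem:noise}. Let $b_0$ be a grid point within $r_N$ of $\beta_0$,
so that $|m_J(b_0)|\le K\sigma$. For each integer $l$, at most two grid points
satisfy $lr_N\le|b-\beta_0|<(l+1)r_N$. For large $l$, these points have
\[
|m_J(b)|-|m_J(b_0)|\ge l\sigma/K .
\]
Such a point can minimize $|\widehat m_J|$ only if
$|\widehat m_J-m_J|\ge l\sigma/(2K)$ at that point or at $b_0$. By
Lemma \ref{lem:noise} with $p=2$ and Chebyshev's inequality, this has
probability at most $K/l^2$. Summing over $l\ge k$ gives
$P(|\widehat\beta-\beta_0|\ge kr_N)\le K/k$ for all large integers $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

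\begin{proof}
We construct two autoregressive structures, each shared by all individuals.
Constants depend only on $a$, $\rho$, $\tau$, and $\cB$.

\textbf{The first structure.}
Let $e_t$ have density $f(v)=\frac{15}{16}\{1-(v-v_0)^2\}^2$ on
$\cE=[v_0-1,v_0+1]$, with $v_0$ chosen so that $P(e_t\le0)=\tau$. This density
is log-concave, and both $f$ and $\sqrt f$ are Lipschitz on $\R$. Let
\[
y_t=\rho y_{t-1}+e_t,\qquad\cX=\cE/(1-\rho).
\]
The slope is $\rho$. For each $b\in\cB$, the variable $y_t-by_{t-1}$ has a
log-concave density on an interval of length at most $K$. A log-concave
density, evaluated at its $u$-quantile, is a concave function of $u$. Its value
at the $\tau$-quantile is therefore at least $\min(\tau,1-\tau)/K$. The other
parts of (A1)--(A5) are immediate for large $C$.

\textbf{The second structure.}
Let $\chi:\R\to[0,1]$ be smooth, equal to one near zero, and supported in the
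interior of $\cE$. For $c_0\in(0,1)$ to be chosen, put
\[
\delta=c_0(a/\rho)^J,\qquad\eta=\delta\rho^J\le c_0N^{-1/2},\qquad
w_t=\sum_{k=1}^J\rho^{k-1}e_{t-k}\in\cX .
\]
Note that $\delta J\to0$. For large $N$ and every $x\in\cX$, the map
$v\mapsto v+\delta\chi(v)x$ is an increasing bijection of $\cE$ with derivative
near one. Define $\widetilde\eps_t$ and the stationary process
$\widetilde y_t$ by
\[
\widetilde\eps_t+\delta\chi(\widetilde\eps_t)w_t=e_t,\qquad
\widetilde y_t=\widetilde\eps_t
+\{\rho+\delta\chi(\widetilde\eps_t)\}\widetilde y_{t-1}.
\]
The $\tau$-quantile of $\widetilde\eps_t$ is $O(\delta)$, so it lies where
$\chi=1$. After recentering the disturbance at that quantile, the slope of
interest is $\rho+\delta$.

Let $Q_t=\widetilde y_{t-1}-w_t$. The definitions give
\begin{equation}\label{eq:alt}
\begin{gathered}
\widetilde y_t-\rho\widetilde y_{t-1}=e_t+\delta\chi(\widetilde\eps_t)Q_t,\\
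Q_t=\rho^J\widetilde y_{t-J-1}
+\delta\sum_{k=1}^J\rho^{k-1}\chi(\widetilde\eps_{t-k})Q_{t-k}.
\end{gathered}
\end{equation}
Since $Q_t$ is bounded and $\delta/(1-\rho)\le1/2$ for large $N$, the second
line gives $|Q_t|\le K\rho^J$. The first then gives
$|\widetilde y_t-y_t|\le K\eta$. Given $\cF_{t-1}$, the right side of the first
line is a smooth function of $e_t$. It is within $K\eta$ of the identity in the
$C^1$ norm, and it equals the identity outside a fixed compact set on which $f$
is bounded away from zero. Its conditional density $\widetilde f_t$ therefore
satisfies
\begin{equation}\label{eq:ratio}
|\widetilde f_t-f|\le K\eta f .
\end{equation}

\textbf{The second structure belongs to $\cP$.}
Assumptions (A1) and (A2) are clear. Before recentering, the conditional density
of $\widetilde\eps_t$ is $f(v+\delta\chi(v)w_t)\{1+\delta\chi'(v)w_t\}$, which
is bounded and Lipschitz. By \eqref{eq:ratio} and
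$|\widetilde y_t-y_t|\le K\eta$, the densities and $\tau$-quantiles of
$\widetilde y_t-b\widetilde y_{t-1}$ are within $K\eta$ of those in the first
structure. Thus (A3) holds.

If two histories share $k\ge1$ entries, then
\[
d(\xi,\xi')\le K\delta\rho^k1\{k\le J\}\le Ka^k,
\]
because $\delta\le(a/\rho)^k$ for $k\le J$. Thus (A1)--(A4) hold with a constant
that does not depend on $N$.

The persistence $\widetilde\rho$ is at least $\rho$, since $\chi\ge0$. By
\eqref{eq:uj} and the last display,
$|u_j(x,\xi)-u_j(x,\xi')|\le K\delta J\widetilde\rho^{\,j}$. For a fixed
$\xi'$, the function $u_j(\cdot,\xi')$ is affine with slope at least
$\widetilde\rho^{\,j}/K$. Hence, for all $j$,
\[
\Cov(\widetilde y_t,\widetilde y_{t-j})
\ge\bigl\{K^{-1}\Var(\widetilde y_t)-K\delta J\bigr\}\widetilde\rho^{\,j}.
\]
Since $\delta J\to0$ and $\Var(\widetilde y_t)\to\Var(y_t)>0$, (A5) holds for
large $C$ and $N$. All five assumptions become weaker as $C$ increases.

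\textbf{The structures are hard to distinguish.}
An individual's data consist of the outcomes at dates $0,\ldots,T$. For
$t\ge1$, \eqref{eq:ratio} is preserved when we condition only on the earlier
observations. The two conditional laws of the outcome at date $t$ thus have
Hellinger affinity at least $1-K\eta^2$.

At date zero, the two conditional densities given $\cF_{-1}$ are
$f(\cdot-\rho y_{-1})$ and $\widetilde f_0(\cdot-\rho\widetilde y_{-1})$. Their
squared Hellinger distance is at most $K\eta^2$, by \eqref{eq:ratio} and the
Lipschitz continuity of $\sqrt f$. By convexity, the same bound holds for the
marginal laws.

The affinity of the two sample laws is therefore at least
$(1-K\eta^2)^{n(T+1)}\ge1-Kc_0^2$. Choose $c_0$ so that their total variation
distance is at most $1/3$. The events $\{|\check\beta-\rho|<\delta/2\}$ and
$\{|\check\beta-\rho-\delta|<\delta/2\}$ are disjoint. By Le Cam's two-point
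argument \citep[Ch.~2]{T09}, any estimator errs by at least $\delta/2$ with
probability at least $1/3$ under one of the two structures. Finally,
$\delta\ge c_0(a/\rho)r_N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

\begin{proof}
Let $\zeta_N=N^{-1/2}(\log N)^2$. Apply Lemma \ref{lem:noise} and Markov's
inequality with $p$ equal to a small multiple of $(\log N)^2$. For each
admissible lag and grid point,
\[
P\bigl(|\widehat m_j(b)-m_j(b)|>\zeta_N/2\bigr)\le\exp\{-(\log N)^2/K\}.
\]
There are at most $KN^{1/2}(\log N)^2$ such pairs. Hence all these errors are at
most $\zeta_N/2$ with probability approaching one, uniformly over $\cP$. We work
on this event.

For large $T$, the lag $J$ in \eqref{eq:tuning} is admissible. Let $b_0$ be a
grid point within $N^{-1/2}$ of $\beta_0$. By \eqref{eq:sep} and $D_j\le1$, we
have $|m_j(b_0)|\le KN^{-1/2}\le\zeta_N/2$ for all $j\ge J$. Thus
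$b_0\in\widehat S_J\cap\cdots\cap\widehat S_{\bar J}$. It follows that
$\widehat J\le J$, and so $\widetilde\beta\in\widehat S_J$. Then
$|m_J(\widetilde\beta)|\le3\zeta_N/2$, and \eqref{eq:sep} yields
\[
|\widetilde\beta-\beta_0|\le K\rho^{-J}\zeta_N\le K(\log N)^2r_N .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson and Hsiao(1981)]{AH81}
Anderson, T.~W. and C.~Hsiao (1981). Estimation of dynamic models with error
components. \emph{Journal of the American Statistical Association} 76,
598--606.

\bibitem[Arellano and Bond(1991)]{AB91}
Arellano, M. and S.~Bond (1991). Some tests of specification for panel data:
Monte Carlo evidence and an application to employment equations. \emph{Review
of Economic Studies} 58, 277--297.

\bibitem[Arellano et~al.(2026)]{AHW26}
Arellano, M., A.~Higgins, and M.~Weidner (2026). Quantile methods in large
panels with fixed effects. arXiv:2610.38665.

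\bibitem[Bellemare et~al.(2017)]{BMP17}
Bellemare, M.~F., T.~Masaki, and T.~B. Pepinsky (2017). Lagged explanatory
variables and the estimation of causal effects. \emph{Journal of Politics} 79,
949--963.

\bibitem[Bressaud et~al.(1999)]{BFG99}
Bressaud, X., R.~Fern\'andez, and A.~Galves (1999). Decay of correlations for
non H\"olderian dynamics. A coupling approach. \emph{Electronic Journal of
Probability} 4(3), 1--19.

\bibitem[Chernozhukov and Hansen(2005)]{CH05}
Chernozhukov, V. and C.~Hansen (2005). An IV model of quantile treatment
effects. \emph{Econometrica} 73, 245--261.

\bibitem[Chernozhukov and Hansen(2013)]{CH13}
Chernozhukov, V. and C.~Hansen (2013). Quantile models with endogeneity.
\emph{Annual Review of Economics} 5, 57--81.

\bibitem[Chiang and Wu(2026)]{CW26}
Chiang, H.~D. and W.~B. Wu (2026). Bias correction and inference for panel
quantile regression. arXiv:2610.36443.

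\bibitem[Galvao(2011)]{G11}
Galvao, A.~F. (2011). Quantile regression for dynamic panel data with fixed
effects. \emph{Journal of Econometrics} 164, 142--157.

\bibitem[Galvao et~al.(2020)]{GGV20}
Galvao, A.~F., J.~Gu, and S.~Volgushev (2020). On the unbiased asymptotic
normality of quantile regression with fixed effects. \emph{Journal of
Econometrics} 218, 178--215.

\bibitem[Galvao et~al.(2026)]{GHL26}
Galvao, A.~F., U.~Hounyo, and J.~Lin (2026). GMM for panel data quantile
regression. arXiv:2610.12824.

\bibitem[Hannan(1969)]{Hannan69}
Hannan, E.~J. (1969). The identification of vector mixed
autoregressive-moving average systems. \emph{Biometrika} 56, 223--225.

\bibitem[Hansen and Scheinkman(2009)]{HS09}
Hansen, L.~P. and J.~A. Scheinkman (2009). Long-term risk: An operator
approach. \emph{Econometrica} 77, 177--234.

\bibitem[Harris et~al.(2002)]{HML02}
Harris, D., B.~McCabe, and S.~Leybourne (2002). Stochastic cointegration:
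Estimation and inference. \emph{Journal of Econometrics} 111, 363--384.

\bibitem[Harris(1960)]{Harris60}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain
percolation process. \emph{Proceedings of the Cambridge Philosophical Society}
56, 13--20.

\bibitem[Heckman(1981)]{H81}
Heckman, J.~J. (1981). Heterogeneity and state dependence. In S.~Rosen (Ed.),
\emph{Studies in Labor Markets}. University of Chicago Press.

\bibitem[Khan and Tamer(2026)]{KT26}
Khan, S. and E.~Tamer (2026). Identification in linear quantile panel models.
arXiv:2609.10925.

\bibitem[Koenker(2004)]{K04}
Koenker, R. (2004). Quantile regression for longitudinal data. \emph{Journal
of Multivariate Analysis} 91, 74--89.

\bibitem[Koenker and Bassett(1978)]{KB78}
Koenker, R. and G.~Bassett (1978). Regression quantiles. \emph{Econometrica}
46, 33--50.

\bibitem[Koenker and Xiao(2006)]{KX06}
Koenker, R. and Z.~Xiao (2006). Quantile autoregression. \emph{Journal of the
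American Statistical Association} 101, 980--990.

\bibitem[Lepski(1990)]{L90}
Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white
noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

\bibitem[Robinson(1994)]{R94}
Robinson, P.~M. (1994). Semiparametric analysis of long-memory time series.
\emph{Annals of Statistics} 22, 515--539.

\bibitem[Ruelle(1968)]{Ruelle68}
Ruelle, D. (1968). Statistical mechanics of a one-dimensional lattice gas.
\emph{Communications in Mathematical Physics} 9, 267--278.

\bibitem[Tsybakov(2009)]{T09}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.

\bibitem[Wu(2005)]{Wu05}
Wu, W.~B. (2005). Nonlinear system theory: Another look at dependence.
\emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.

\end{thebibliography}
\end{document}
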